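# Do Lags Hurt Economic Forecasts?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yes, and by a universal amount. An autoregression with $p$ lags is fitted to $n$ observations by pseudo-OLS and forecasts the next value of the same series. When $p/n\to c\neq1$, the gap between this forecast and the oracle forecast is asymptotically normal with variance $\sigma^2(\mathcal R(c)-1)$, where $\sigma^2$ is the innovation variance. The curve $\mathcal R$ depends on neither the dynamics nor the innovation distribution, and we give a formula for it. It exceeds one at every finite positive ratio and has a nonintegrable peak at the interpolation threshold. It differs from the double descent curve for independent noise predictors, and from the risk on an independent copy of the series.

# 1 Introduction

A regression that is enlarged until it interpolates can still forecast well. Liao, Ma, Neuhierl and Shi (2024) make this point for factor-driven targets: once enough artificial noise is appended to the predictors, pseudoinverse least squares (pseudo-OLS) attains the oracle risk. Their added predictors are independent of everything else. In practice, the most readily available uninformative predictors are distant lags of the target.

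The revised version of their paper takes up this case (Liao et al., revised, Proposition 2). It shows that, for a series of length $T$, the pseudo-OLS forecasts with $p$ lags and with $T-p$ lags coincide, and it plots the mean squared error (MSE) for $T=100$. The two halves of the double descent curve are therefore mirror images. The identity does not say what either half is.

Three obstacles stand in the way. First, the $n\times p$ design is a Toeplitz matrix made of fewer than $n+p$ random numbers, so the Marchenko–Pastur theory does not apply. Second, the smallest eigenvalue of its normalized Gram matrix tends to zero at every positive ratio $p/n$ (Onatski and Kargin, 2025). Third, the regressors used for the forecast are themselves training data, so the risk is not a quadratic form in the estimation error.

The paper has three main results. The first is the limit distribution of the forecast whenever $p/n\to c\ne1$ (Theorem 1). It covers invertible short-memory linear processes with i.i.d. innovations having all moments. It concerns a single forecast, with no averaging over dates or lag orders. For Gaussian processes the MSE converges too.

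The second describes the limiting curve (Theorem 2). Away from the threshold, oracle accuracy is attained exactly when $c=0$ or $c=\infty$. Near these two ends, superfluous lags cost less than the same number of independent noise predictors.

The third shows that two standard measures of accuracy fail in this regime (Theorem 3). For small positive $c$, the risk on an independent copy understates the risk that the forecaster faces, while the textbook prediction interval is too wide.

The classical theory of long autoregressions needs far fewer lags. Berk (1974) assumes $p^3/T\to0$. Shibata (1980) assumes $p^2/T\to0$ and forecasts an independent copy. The closest work is Ing and Wei (2003, 2005), who forecast the same realization. For $p^{2+\varepsilon}=O(T)$, they show that the two notions of excess risk are asymptotically equivalent. For proportional dimensions, Hastie et al. (2022) treat independent rows. Nakakita and Imaizumi (2022) and Carriero et al. (2026) study conditions for benign overfitting with dependent predictors. Bose et al. (2010) obtain the limiting spectrum of the Toeplitz Gram matrix. Section 3.2 credits the techniques we borrow.

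Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\Rightarrow$ is convergence in distribution.

# 2 The Autoregressive Forecast Model

## 2.1 The Oracle Model

**Assumption 1.** *The target is $y_t=\sigma\sum_{j\ge0}\psi_j\epsilon_{t-j}$, with $\sigma>0$ and $\psi_0=1$.*

*(i) The $\epsilon_t$ are i.i.d. with mean zero, variance one and finite moments of every order.*

*(ii) The power series $\sum_j\phi_jz^j=1/\sum_j\psi_jz^j$ satisfies $\sum_j j^2(|\psi_j|+|\phi_j|)<\infty$.*

Condition (ii) covers all causal, invertible ARMA processes. The assumption also covers the target $y_t=\rho'f_t+\epsilon_{y,t}$ of Liao et al. (2024), when $f_t$ is a stationary Gaussian VAR and $\epsilon_{y,t}$ is independent, nondegenerate Gaussian white noise. The oracle forecast is $y^*_{n+1}=y_{n+1}-\sigma\epsilon_{n+1}$. Its MSE is $\sigma^2$.

## 2.2 The Working Model

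The forecaster observes $y_{1-p},\dots,y_n$. Let $X_t=(y_{t-1},\dots,y_{t-p})'$, $X=(X_1,\dots,X_n)'$ and $Y=(y_1,\dots,y_n)'$. The forecast is

$$\widehat y_{n+1}=X_{n+1}'\widehat\beta,\qquad \widehat\beta=(X'X)^+X'Y. \tag{2.1}$$

Transposing gives

$$\widehat y_{n+1}=X_{n+1}'X^+Y=Y'(X')^+X_{n+1}. \tag{2.2}$$

After the rows and columns are reversed, the right side is the forecast from the same data with $n$ lags and $p$ observations. This is the symmetry of Liao et al. (revised).

For $p<n$, define

$$\widehat s=\|Y-X\widehat\beta\|^2/n,\qquad \widehat\ell=1+X_{n+1}'(X'X)^+X_{n+1}.$$

# 3 The Forecast Error Is Universal

## 3.1 Main result

Let $\mu_c$ be the limiting spectral distribution of $X'X/n$ for standard Gaussian white noise when $p/n\to c$. For $0<c<1$, put

$$g(c)=-c\int\log x\,d\mu_c(x),\qquad s(c)=e^{-g'(c)},\qquad \ell(c)=e^{c-g(c)+cg'(c)},$$

$$\boxed{\ \mathcal R(c)=\{1+cg''(c)\}\exp\{c-g(c)-(1-c)g'(c)\}.\ } \tag{3.1}$$

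Thus $\mathcal R=s\ell(1+cg'')$. Set $\mathcal R(0)=1$, and $\mathcal R(c)=\mathcal R(1/c)$ for $1<c\le\infty$.

**Theorem 1.** *The function $g$ is finite and twice continuously differentiable on $(0,1)$. Suppose Assumption 1 holds, $n,p\to\infty$, and $p/n\to c\in[0,\infty]\setminus\{1\}$.*

*(i) The forecast satisfies*

$$\widehat y_{n+1}-y^*_{n+1}\Rightarrow N\big(0,\sigma^2\{\mathcal R(c)-1\}\big).$$

*(ii) If the innovations are Gaussian, then $\mathbb E(y_{n+1}-\widehat y_{n+1})^2\to\sigma^2\mathcal R(c)$.*

*(iii) If $0<c<1$, then $\widehat s\to\sigma^2s(c)$ and $\widehat\ell\to\ell(c)$ in probability.*

The variable in (i) is independent of $\epsilon_{n+1}$, so (i) determines the whole limiting distribution of the forecast error. One simulation with Gaussian white noise calibrates $\mathcal R$ for every process in the class.

## 3.2 Discussion

Formula (3.1) comes from three exact identities. Adding a lag multiplies the Gram determinant by a residual sum of squares. Adding an observation multiplies it by $\widehat\ell$. The new observation also raises the residual sum of squares by the squared forecast error divided by $\widehat\ell$.

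These identities determine only averages of the risk over many sample sizes. The main work is to control a single forecast. We do this by showing that the Fourier transform of the fitted lag polynomial has bounded moments of every order, although the design is nearly singular.

The proof adapts several known ideas:

- Rare bad regions and resampling are familiar from random Schrödinger operators (Aizenman and Molchanov, 1993).
- Raising moments by stationarity and a logarithmic Sobolev inequality comes from homogenization (Marahrens and Otto, 2015).
- Normality follows from the inequality of Chatterjee (2009).
- The non-Gaussian case uses Lindeberg's method, in a self-consistent form in the spirit of Knowles and Yin (2017), and displacement rank (Kailath et al., 1979).

# 4 The Cost of Many Lags

**Theorem 2.** *The curve $\mathcal R$ is continuous on $[0,\infty]\setminus\{1\}$ and has the following properties.*

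*(i) As $c\downarrow0$,*

$$\mathcal R(c)=\mathcal R(1/c)=1+c+\tfrac12c^2+\tfrac76c^3+O(c^4).$$

*(ii) $\mathcal R(c)>1$ for every $c\in(0,\infty)\setminus\{1\}$.*

*(iii) $\int_{1/2}^1\mathcal R(c)\,dc=\int_1^2\mathcal R(c)\,dc=\infty$.*

For comparison, regress unit-variance white noise on $p$ independent Gaussian noise predictors. The limiting risk is $1/\{1-\min(c,1/c)\}$ (Hastie et al., 2022). Near $c=0$ it exceeds $\mathcal R$ by $c^2/2+O(c^3)$, and the same holds with $1/c$ in place of $c$ near infinity.

# 5 Independent Test Data Misstate the Risk

**Theorem 3.** *Suppose Assumption 1 holds with Gaussian innovations, and $p/n\to c\in(0,1)$.*

*(i) If $y_t$ is white noise, the MSE of $\widehat\beta$ on an independent copy of the series converges to a limit $\sigma^2V(c)$. As $c\downarrow0$,*

$$\mathcal R(c)-V(c)=\tfrac23c^3+O(c^4).$$

*(ii) The textbook studentized forecast error satisfies*

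$$\frac{y_{n+1}-\widehat y_{n+1}}{\{\widehat\ell\, n\widehat s/(n-p)\}^{1/2}}\Rightarrow N\big(0,(1-c)\{1+cg''(c)\}\big).$$

*The limiting variance is $1-c^2+O(c^3)$ as $c\downarrow 0$.*

By (i), the equivalence of Ing and Wei does not extend to proportional lag orders, even for white noise. By (ii), the usual critical values are incorrect for small positive $c$. The statistic remains asymptotically pivotal, so critical values simulated from white noise are valid.

# 6 Conclusion

The same-realization error of a long autoregression follows one double descent curve, whatever the short-memory dynamics and the innovation law. Some questions remain open. We do not treat $p/n\to1$, and the peak is established only in the integrated sense. For non-Gaussian innovations we prove convergence in distribution, but not convergence of the MSE. We have no elementary expression for $g$.

# A Proofs

## A.1 Preliminaries

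By (2.2) it suffices to treat $c<1$. Set $\sigma=1$, fix $\delta\in(0,1)$, and let $0\le p\le(1-\delta)n$. Let $N\in[5n,20n]$ be odd and sufficiently large. Positive constants $C,\kappa$ may depend on $\delta$, on the process and on fixed exponents.

Write $\Theta\prec a_N$, or $\Theta=O_\prec(a_N)$, if $\|\Theta\|_{L^q}\le N^\varepsilon a_N$ for all $q,\varepsilon>0$ and $N\ge N_0(q,\varepsilon)$, uniformly in the other indices. Such bounds can be multiplied. They also survive maxima over polynomially many indices.

**Fourier representation.** Regard the data as part of a sequence $y$ on $\mathbb Z_N$. Put

$$\hat v(\omega)=\sum_jv_je^{-2\pi ij\omega/N},\qquad \xi_\omega=N^{-1/2}\hat y(\omega),\qquad Dv=N^{-1/2}y*v.$$

Then $\widehat{Dv}=\xi\hat v$. Distances between frequencies are taken modulo $N$. Let $\operatorname{av}$ denote the average over $\omega\in\mathbb Z_N$, and let $[v]_q=(\mathbb E\operatorname{av}|\hat v|^q)^{1/q}$. We use three Gaussian models.

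- In the *real model*, the $y_t$ are i.i.d. $N(0,1)$. The $\xi_\omega$ are independent apart from $\xi_{-\omega}=\bar\xi_\omega$.
- In the *complex model*, the $y_t$, and hence the $\xi_\omega$, are i.i.d. standard complex normal.
- In the *colored model*, $y$ is real, with the circulant covariance that matches the autocovariances of Assumption 1 at lags below $N/2$. The $\xi_\omega$ are as in the real model, but with variances in $[\kappa,C]$.

**Normal equations.** Let $P_J$ and $P_I$ be the coordinate projections on the lags $J=[1,p]$ and the rows $I=[1,n]$. Put $H=P_IDP_J$, and let $M=H^*H$ act on the range of $P_J$. On $\mathbb C^N\oplus\mathbb C^N$, define $P=P_J\oplus P_I$ and

$$\Xi=\begin{pmatrix}0&D^*\\D&-1\end{pmatrix},\qquad G=\begin{pmatrix}M^{-1}&M^{-1}H^*\\HM^{-1}&HM^{-1}H^*-P_I\end{pmatrix}.$$

Thus $G$ inverts $P\Xi P$ on the range of $P$.

A *site* $x$ is one of the $2N$ coordinates, with unit vector $\mathbf 1_x$. It is *exterior* if $P\mathbf 1_x=0$. Let $F_x$ be the unique solution of

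$$(1-P)F_x=(1-P)\mathbf 1_x,\qquad P\Xi F_x=P\mathbf 1_x.$$

So $F_x=(1-G\Xi)\mathbf 1_x$ for exterior $x$, and $F_x=G\mathbf 1_x$ otherwise. Let $K_{x'x}$ be the $x'$ coordinate of $(1-P)\Xi F_x-PF_x$.

Let $o$ be lag $0$ and let $\nu$ be row $n+1$. Write $F_o=(a,r)$ and $F_\nu=(b,u)$. For real data, $a=(1,-\widehat\beta')'$ and

$$e:=y_{n+1}-\widehat y_{n+1}=\sqrt NK_{\nu o},\qquad \tfrac nN\widehat s=K_{oo}=\|r\|^2,\qquad \widehat\ell=-K_{\nu\nu}=\|u\|^2 .$$

The following identities are direct consequences of the defining equations. If tildes refer to a second data set, then

$$F_x-\tilde F_x=-G(\Xi-\tilde\Xi)\tilde F_x,\qquad dF_x=-G\,d\Xi\,F_x,\qquad dK_{x'x}=\langle F_{x'},d\Xi\,F_x\rangle. \tag{A.1}$$

For any vector $\Phi$,

$$\Phi-F_x=(1-G\Xi)(1-P)(\Phi-\mathbf 1_x)+G(\Xi\Phi-\mathbf 1_x). \tag{A.2}$$

If $x,x'$ are exterior, $(1-P)\Phi=\mathbf 1_x$ and $(1-P)\Phi'=\mathbf 1_{x'}$, then

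$$K_{x'x}=\langle\Phi',\Xi\Phi\rangle-\langle P\Xi\Phi',GP\Xi\Phi\rangle. \tag{A.3}$$

Finally, Parseval's identity gives

$$|\langle v,d\Xi\,v'\rangle|^2\le CN^{-1}\operatorname{av}\big(|\hat v|^2|\hat v'|^2\big)\,\|dy\|^2. \tag{A.4}$$

**Gaussian inequalities.** For a function $f$ of a standard Gaussian vector, we use the Poincaré and logarithmic Sobolev inequalities (Ledoux, 2001):

$$\mathbb E|f-\mathbb Ef|^q\le C_q\mathbb E\|\nabla f\|^q,\qquad \operatorname{Ent}(f^2)\le2\mathbb E\|\nabla f\|^2.$$

Here $\operatorname{Ent}Z=\mathbb EZ\log Z-\mathbb EZ\log\mathbb EZ$. We also use Theorem 2.2 of Chatterjee (2009):

$$d_{TV}\big(f,N(\mathbb Ef,\operatorname{Var}f)\big)\le C\,\big(\mathbb E\|\nabla f\|^4\,\mathbb E\|\nabla^2f\|^4\big)^{1/4}/\operatorname{Var}f. \tag{A.5}$$

To apply these to our rational functions, replace the zero block of $\Xi$ by $\lambda>0$ and let $\lambda\downarrow0$. The moment bounds of Lemma 2 justify dominated convergence.

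## A.2 A weighted lower bound for the design

Let $m=\lfloor\delta n/4\rfloor$, $d=\lfloor(1-\delta)n\rfloor+m+1$ and $n'=n-m$. Then $d\asymp N$ and $n'-d\ge\delta n/3$. Let $H_1$ be $D$ restricted to the rows $m+1,\dots,n$.

For $\omega\in\mathbb Z_N$ and an integer $L\ge1$, let $B$ be the set of real frequencies within distance $L$ of $\omega$. In the real and colored models, use $\pm\omega$ in place of $\omega$. Let $\Pi_B$ project on the integer frequencies in $B$. For $v$ supported on $[0,d-1]$, put

$$\operatorname{out}(v)=\int_{B^c}|\hat v|^2+\sum_{\theta\in\mathbb Z_N\setminus B}|\hat v(\theta)|^2.$$

Fix a constant $\gamma\in(0,1/2)$ with $2e\gamma N\le m$. Let $\mathcal E(\omega,L)$ be the event that $\max_B|\xi|>L$, or that some $v\in\mathbb C^d$ violates

$$N\|v\|^2\le e^{\gamma L}\{\operatorname{out}(v)+N\|H_1\Pi_Bv\|^2\}. \tag{A.6}$$

This event depends only on the $\xi_\theta$ with $\theta\in B$.

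**Lemma 1.** *In all three models, $\mathbb P(\mathcal E(\omega,L))\le Ce^{-\kappa L\Lambda}$, where $\Lambda=\min(L,N)$.*

*Proof.* We may assume $L$ is large. Gaussian tails handle $\max_B|\xi|>L$. Consider first the real and colored models. There (A.6) compares real quadratic forms, so real $v$ suffice. A violating vector can be scaled into

$$\mathcal S=\{v\in\mathbb R^d:N\|v\|^2=e^{\gamma L},\ \operatorname{out}(v)\le1\},$$

and it then satisfies $N\|H_1\Pi_Bv\|^2\le1$. Put $v(z)=\sum v_jz^j$ and $\mathcal J(v)=\int_0^N\log(1+|\hat v|^2)$.

*Step 1: $\kappa L\Lambda\le\mathcal J\le CL\Lambda$ on $\mathcal S$.* The upper bound follows from Jensen's inequality on $B$, whose length lies in $[\Lambda,4\Lambda]$.

For the lower bound, note that $\max|\hat v|^2\ge(e^{\gamma L}-1)/(4\Lambda)$. The maximum principle gives $\max_{|z|=\varrho}|v|\ge\varrho^d\max_{|z|=1}|v|$ for $\varrho<1$. Take $\varrho^d=e^{-\gamma\Lambda/8}$. Since $\log(1+|v|^2)$ is subharmonic, the Poisson formula yields

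$$\gamma L/2\le\max_{|z|=\varrho}\log(1+|v(z)|^2)\le \frac{2\mathcal J}{N(1-\varrho)}\le \frac{C\mathcal J}{\Lambda}.$$

*Step 2: a net.* Choose a constant $\eta>0$ with $n'\ge(1+\eta)^2d+\eta N$. Now define $\varrho$ by $(1+\varrho^d)/(1-\varrho^d)=1+\eta$. Let $z_k=v(\varrho e^{-2\pi ik/d})$ for $k\in\mathbb Z_d$. By Parseval, $N\|v\|^2\le C\sum|z_k|^2$ for every $v$. The average of the Poisson kernels at these $d$ points is at most $1+\eta$. Therefore

$$\sum_k\log(1+|z_k|^2)\le(1+\eta)\frac dN\,\mathcal J(v). \tag{A.7}$$

Call $k$ *near* if $kN/d$ is within $L$ of $B$. There are at most $C\Lambda$ near indices. In frequency units, the Poisson kernel is at most $C/(1+\text{distance}^2)$. So for $v\in\mathcal S$, every other index satisfies $\log(1+|z_k|^2)\le C\mathcal J/L^2+C\le C$. By (A.7), these other indices contribute at most $CL^2$ to $\sum|z_k|^2$.

Partition $\mathcal S$ according to the integer parts of the real and imaginary parts of the near $z_k$. Choose one representative in each class. Two vectors in a class satisfy $N\|v-v'\|^2\le CL^2$. Hence, if $\max_B|\xi|\le L$ and (A.6) fails, some representative satisfies $N\|H_1\Pi_Bv\|^2\le CL^4$.

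*Step 3: the union bound.* Fix a representative $v$. The vector $\sqrt NH_1(1-\Pi_B)v$ is independent of $H_1\Pi_Bv$ and has bounded second moment. So the last event has probability at most $2\mathbb P(N\|H_1v\|^2\le C'L^4)$.

The Gaussian vector $\sqrt NH_1v$ has covariance at least $\kappa T_{n'}(|\hat v|^2)$, where $T_{n'}(h)$ is the Toeplitz matrix with symbol $h$. We use Chernoff's bound and Szegő's inequality:

$$\mathbb P(\|N(0,\Sigma)\|^2\le t)\le e^{1/2}\det(1+\Sigma/t)^{-1/2},\qquad \det T_{n'}(h)\ge\exp\Big(\frac{n'}N\int_0^N\log h\Big).$$

They bound the probability by $\exp\{-n'\mathcal J/(2N)+C\Lambda\log L\}$. By (A.7), this is at most

$$e^{-\eta\mathcal J/2+C\Lambda\log L}\prod_{k\text{ near}}(1+|z_k|^2)^{-(1+\eta)/2}.$$

The $z_k$ are either real or come in conjugate pairs. The products therefore sum to at most $C^\Lambda$ over the classes. Step 1 completes the bound.

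In the complex model, take $\mathcal S\subset\mathbb C^d$. The exponent in the small-ball estimate doubles. Each $z_k$ then carries the factor $(1+|z_k|^2)^{-1-\eta}$, which is summable over $\mathbb Z^2$. □

For a large constant integer $L_0$, define

$$W(\omega)=e^{L_0}\vee\sup\{e^L-|\omega-\omega'|:\ L\ge L_0,\ \mathcal E(\omega',L)\text{ occurs}\}.$$

This function is 1-Lipschitz. We let it act as a Fourier multiplier. Put $L_\omega=\lfloor\log W(\omega)\rfloor+1$. Then $\mathcal E(\omega,L_\omega)$ does not occur. In particular, $|\xi_\omega|\le L_\omega$.

**Lemma 2.** *In all three models, for every fixed positive integer $k$,*

$$\mathbb EW(\omega)^k\le C_k,\qquad\|W^{-1/2}GW^{-1/2}\|\le C,\qquad\mathbb E\operatorname{tr}M^{-k}\le C_kN,\qquad\|G\|\prec1.$$

*Proof.* By Lemma 1, $\mathbb EW^k\le C+C\sum_Le^{(k+1)L-\kappa L\min(L,N)}\le C_k$.

Fix $\omega$ and write $L=L_\omega$. We first build a filter $\chi$ supported on $[0,m]$. If $L>N/2$, take the identity filter. Otherwise let $j=\lceil\gamma L\rceil$, and take the $j$-fold convolution of the uniform distribution on $\lfloor m/j\rfloor$ consecutive points, modulated to frequency $\omega$.

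With $t=|\theta-\omega|$, we have $|\hat\chi|\le1$ everywhere and $|\hat\chi(\theta)|\ge1/2$ for $t\le1/2$. For $t\ge L$, the Dirichlet kernel bound gives $|\hat\chi(\theta)|\le(L/(et))^j$. Hence $e^{\gamma L}|\hat\chi(\theta)|^2\le t^{-12}$ there, if $L_0$ is large. In all cases $e^{\gamma L}|\hat\chi(\theta)|^2\le CW(\omega)/(1+t^2)$.

Let $v$ be supported on $J$, and put $v^\sharp_\omega=\sup_{|\theta-\omega|\le1/2}|\hat v(\theta)|^2$. Then $v_\omega^\sharp\le4N\|\chi*v\|^2$. Also, $H_1(\chi*v)$ is a restriction of $\chi*Hv$. Applying (A.6) to $\chi*v$ gives

$$v^\sharp_\omega\le CW(\omega)\sum_\theta\frac{|\widehat{Hv}(\theta)|^2}{1+t^2}+C\sum_{\theta:\,t\ge L_\omega}\frac{(1+|\xi_\theta|^2)\,v^\sharp_\theta}{t^{12}},$$

with $C$ independent of $L_0$. In the last sum, $W(\theta)\le tW(\omega)$ and $|\xi_\theta|\le L_\theta\le3t$.

Divide by $W(\omega)$ and sum over $\omega$. The last term contributes at most $CL_0^{-8}\sum_\theta v^\sharp_\theta/W(\theta)$, which is absorbed on the left when $L_0$ is large. Thus $\|W^{-1/2}v\|\le C\|Hv\|$. Equivalently, $\|W^{-1/2}M^{-1/2}\|\le C$, so $M^{-1}\preceq CW$. The claims follow from the formula for $G$ and $\|HM^{-1/2}\|\le1$. □

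## A.3 Fourier transforms of the solutions

In the complex model, the maps $y_t\mapsto e^{i\varphi+2\pi ikt/N}y_t$ preserve the law. Each conjugates $\Xi$ by a diagonal unitary $O$, and sends $F_x$ to $\bar O_{xx}OF_x$. This has two consequences. First, the law of $(|\hat F_x(\omega)|,W(\omega))$ does not depend on $\omega$. Second, $\mathbb EF_x$ and $\mathbb E\Xi F_x$ are multiples of $\mathbf 1_x$. The multiples are real, because $y\mapsto\bar y$ also preserves the law.

An *enlargement of size $k$* appends $k$ sites in total: consecutive lags after $p$ and consecutive rows before $1$. The enlarged dimensions must satisfy the conditions of A.1 with the same $N$.

**Lemma 3.** *In the complex model:*

*(i) $[F_x]_q\le C_q$ for all $x$ and $q$.*

*(ii) $\mathbb E|K_{x'x}|^2\le C/N$ for $x'\ne x$.*

*(iii) An enlargement of size $k$ changes $F_o$ and $F_\nu$ by at most $C(k/N)^\alpha$ in $[\cdot]_4$, where $\alpha=1/42$.*

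*Proof.* (i) Put $Z_\omega=|\hat F_x(\omega)|$. We first show that, for fixed $k$ and $q\ge1$,

$$\mathbb E\,W(0)^kZ_0^q\le C_{k,q}\,\mathbb EZ_0^q. \tag{A.8}$$

If $W(0)>e^{L_0}$, there is a pair $(\omega,L)$ with $|\omega|\le e^L$ for which the event $\mathcal A=\mathcal E(\omega,L)\cap\{W(0)=e^L-|\omega|\}$ occurs. On $\mathcal A$, we have $W\le2e^L$ and $|\xi|\le L+2$ throughout $B$. By Lemma 2, the $2\times2$ Fourier blocks of $G$ then satisfy $|G(0,\theta)|\le Ce^L$ for $\theta\in B$.

Resample $\xi$ on $B$, and mark the resulting objects with tildes. The event $\max_B|\tilde\xi|\le L$ is independent of $\xi$ and has probability at least $1/2$. When it and $\mathcal A$ both occur, (A.1) gives

$$Z_0\le CLe^L\sum_{\theta\in B\cup\{0\}}\tilde Z_\theta .$$

The family $\tilde Z$ is independent of $\mathcal E(\omega,L)$ and has the law of $Z$. Hence

$$\mathbb E\,1_{\mathcal A}W(0)^kZ_0^q\le C^qe^{(k+2q)L}\,\mathbb P(\mathcal E(\omega,L))\,\mathbb EZ_0^q .$$

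Summing over $(\omega,L)$ with Lemma 1 proves (A.8). The constants are locally bounded in $(k,q)$.

By Lemma 2, the matrix $\Gamma_{\omega\theta}=|G(\omega,\theta)|^2/\{W(\omega)W(\theta)\}$ has bounded row and column sums. By (A.1) and Young's inequality, for $q\ge3$,

$$Z_\omega^{q-2}\|\nabla Z_\omega\|^2\le C\sum_\theta\Gamma_{\omega\theta}W(\omega)Z_\omega^{q-2}W(\theta)Z_\theta^2\le C\sum_\theta\Gamma_{\omega\theta}\{W(\omega)^qZ_\omega^q+W(\theta)^qZ_\theta^q\}.$$

Average over $\omega$ and take expectations. Stationarity, (A.8) and the logarithmic Sobolev inequality give $\operatorname{Ent}(Z_0^q)\le C_q\mathbb EZ_0^q$. Since

$$\frac d{dq}\log\|Z_0\|_{L^q}=\frac{\operatorname{Ent}(Z_0^q)}{q^2\,\mathbb EZ_0^q},$$

we obtain $\|Z_0\|_{L^q}\le C_q\|Z_0\|_{L^3}$. These norms are finite by Lemma 2. Interpolating $L^3$ between $L^1$ and $L^4$ therefore yields $\|Z_0\|_{L^q}\le C_q\mathbb EZ_0$. Finally, by Lemma 2,

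$$(\mathbb EZ_0)^2\le\mathbb EW(0)\,\mathbb E\|W^{-1/2}F_x\|^2\le C\,\mathbb E\,W(0)(1+|\xi_0|^2)\le C .$$

(ii) The variable has mean zero. Apply the Poincaré inequality with (A.1), (A.4) and (i).

(iii) Let tildes now refer to the enlarged problem. By (A.2), $F_x-\tilde F_x=\tilde Gw$ with $w=(\tilde P-P)\Xi F_x$. By (ii), $[w]_2^2\le Ck/N$.

Restriction to an interval of $\mathbb Z_N$ is bounded in the norm $(\operatorname{av}|\hat v|^4)^{1/4}$, uniformly in $N$. This is M. Riesz's theorem combined with the Marcinkiewicz–Zygmund inequalities (Zygmund, 2002, Chapters VII and X). Hence $[w]_4\le C$, and interpolation gives $[w]_3\le C(k/N)^{1/6}$. By Lemma 2 and Hölder's inequality,

$$[F_x-\tilde F_x]_1\le C[\tilde W^{-1/2}\tilde Gw]_2\le C[\tilde W^{1/2}w]_2\le C[w]_3 .$$

Interpolate between this bound and $[F_x-\tilde F_x]_8\le C$. □

The real model is not stationary in frequency, so we pass to it by a coupling. Let its $\xi_\omega$ equal those of a complex model, marked $\mathrm c$, for $0<\omega<N/2$. Let $\Pi$ project on these frequencies, and put $\mathcal Tv=2\operatorname{Re}\Pi v$. Then $\Xi\mathcal T=\mathcal T\Xi^{\mathrm c}$, and every entry of $\mathcal T\mathbf 1_x-\mathbf 1_x$ is $O(1/N)$.

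**Lemma 4.** *In the real model, $\|F_x-\mathcal TF^{\mathrm c}_x\|\prec N^{-1/2}$. Moreover,*

$$[F_x]_q\le C_q,\qquad\max_\omega|\hat F_x(\omega)|\prec1,\qquad K_{x'x}\prec N^{-1/2}\quad(x'\ne x),$$

*and Lemma 3(iii) holds with an additional uniform $o(1)$.*

*Proof.* Let $v$ be $F_x^{\mathrm c}$ or $\Xi^{\mathrm c}F_x^{\mathrm c}$, and let $w$ be a deterministic unit vector. Lemma 3 gives $\max|\hat F^{\mathrm c}_x|\prec1$. By (A.1) and (A.4), the gradient of $\langle w,v\rangle$ is $O_\prec(N^{-1/2})$. Hence

$$\langle w,v-\mathbb Ev\rangle\prec N^{-1/2}. \tag{A.9}$$

Since $|\Pi_{jk}|\le C/(1+|j-k|)$, we have $\|P\Pi-\Pi P\|_F^2\le C\log N$. Apply (A.9) to the singular vectors of this commutator and use Minkowski's inequality. This gives $\|(P\mathcal T-\mathcal TP)(v-\mathbb Ev)\|\prec N^{-1/2}$. The same bound holds for $\mathbb Ev$, which is a bounded real multiple of $\mathbf 1_x$.

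Thus $\mathcal TF_x^{\mathrm c}$ satisfies both defining equations of $F_x$ up to $O_\prec(N^{-1/2})$. The first claim follows from (A.2). It says that

$$\sum_\omega|\hat F_x-\widehat{\mathcal TF_x^{\mathrm c}}|^2\prec1,$$

so $[F_x-\mathcal TF^{\mathrm c}_x]_q\to0$ for every $q$. This transfers Lemma 3(i) and (iii). The bound on $K_{x'x}$ follows from the first claim and (A.9), with $w$ proportional to $\Pi\mathbf 1_{x'}$. □

We record one more consequence of the symmetries. For real data, (A.1) gives

$$\widehat{\nabla e}=\hat u\,\overline{\hat a}+\hat r\,\overline{\hat b}. \tag{A.10}$$

In the complex model, put $A(z)=\sum_j\bar a_jz^j$ and $U(z)=\sum_ju_{n+1-j}z^j$, so that $A(0)=U(0)=1$. At $z=e^{2\pi i\omega/N}$, the first term of (A.10) equals $z^{-n-1}A(z)U(z)$. The law of $A(z)U(z)$ does not depend on $\omega$. Its mean is therefore $1$, because $\deg AU<N$. The rotation $y\mapsto e^{i\varphi}y$ fixes the first term and multiplies the second by $e^{2i\varphi}$.

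## A.4 Spectral moments

**Lemma 5.** *Let $p/n\to c\in(0,\infty)$. In the real and complex models, the expected spectral distribution of $X^*X/n$ converges weakly to the same law $\mu_c$. The expected spectral measure at the first coordinate vector also has a weak limit that depends only on $c$.*

*The moment $m_k=\int(x-1)^kd\mu_c$ is a polynomial in $c$ for $c\le1/k$, and is $O(c^{k/2})$. We have $m_1=0$ and, up to $O(c^4)$,*

$$m_2=c,\quad m_3=2c^2-\tfrac12c^3,\quad m_4=\tfrac83c^2+\tfrac{17}3c^3,\quad m_5=\tfrac{50}3c^3,\quad m_6=11c^3 .$$

*Proof.* In the real model, a diagonal entry of $(X'X)^k$ is a sum of products $\prod_{l\in\mathbb Z_k}y_{t_l-i_l}y_{t_l-i_{l+1}}$, with $i_1$ fixed. The $2k$ time indices determine the term, and the first indices have the same sum as the second indices. A Wick pairing therefore contributes $O(n^{k-1})$ unless it always matches a first index with a second one. Only the latter pairings occur in the complex model.

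These pairings correspond to permutations $\pi$, with constraints

$$t_{\pi(l)}-t_l=i_{\pi(l)}-i_{l+1}.$$

The normalized lattice counts converge to volumes of polytopes, both for $i_1=1$ and on average over $i_1$. The limiting moments are at most $k!(1+c)^k$, so they determine the laws.

For $m_k$, centering removes the permutations with a fixed point. A cycle $\mathcal C$ of $\pi$ imposes $\sum_{l\in\mathcal C}(i_l-i_{l+1})=0$, and then determines its $t_l$ up to translation. Let $p\,d_{\mathcal C}$ be their range, so $d_{\mathcal C}\le k$. A permutation with $j$ cycles contributes

$$c^{k-j}\int\prod_{\mathcal C}(1-c\,d_{\mathcal C})_+ .$$

The integral is the lattice-normalized volume integral over the admissible $(i_l/p)\in[0,1]^k$. Since $j\le k/2$, the general claims follow. The terms up to order $c^3$ are as follows.

- For $k=2$, the transposition has range zero.
- For $k=3$, one cycle has range zero. The other has the range of three uniform variables, with mean $1/2$.
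- For $k=4$, the six 4-cycles give $6c^3$, and the two noncrossing pairings give $2c^2$. The crossing pairing gives
$$c^2\iint(1-|x|-|x'|)_+(1-c|x|)(1-c|x'|)\,dx\,dx'=\tfrac23c^2-\tfrac13c^3+O(c^4).$$
- For $k=5$, five adjacent transpositions have volume $1$ and five nonadjacent ones have volume $2/3$. Each is combined with two 3-cycles.
- For $k=6$, the fifteen pairings have total volume $5+6\cdot\frac23+4\cdot\frac12=11$. This is the sixth moment of the symmetric Toeplitz law (Hammond and Miller, 2005). □

## A.5 Proof of Theorem 1

### A.5.1 Gaussian white noise

The error $e$ is an odd function of $y$, and $\operatorname{Var}e\ge1$. By (A.4) and Lemma 4, $\|\nabla e\|$ is bounded in every $L^q$. Hence so is $e$. Its second differential is

$$d^2e=-2\sqrt N\,\langle d\Xi\,F_\nu,G\,d\Xi\,F_o\rangle, \tag{A.11}$$

so $\|\nabla^2e\|\prec N^{-1/2}$. By (A.5), the total variation distance between $e$ and $N(0,\mathbb Ee^2)$ tends to zero. It remains to identify the variance.

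The variables $\widehat s$, $\widehat\ell$ and $\|a\|^2$ are bounded in every $L^q$ and have gradients $O_\prec(N^{-1/2})$. They therefore concentrate at their means. Their reciprocals are also bounded in every $L^q$. Indeed, $\widehat\ell\ge1$ and $\|a\|^2\ge1$, while $1/K_{oo}$ is a diagonal entry of $G$ for the design with lags $0,\dots,p$, to which Lemma 4 applies.

Evaluate $(\mathbb Ee^2,\mathbb E\widehat s,\mathbb E\widehat\ell,\mathbb E\|a\|^2)$ at $\lfloor\tau n\rfloor$ observations and $\lfloor wn\rfloor$ lags, for $0\le w<\tau$. By Lemma 4, an enlargement of size $k$ changes this vector by at most $C(k/n)^\alpha+o(1)$. For the first component, this follows by applying the Poincaré inequality and (A.10) to the difference of the two errors.

By the Arzelà–Ascoli argument, every subsequence has a further subsequence that converges locally uniformly in $(\tau,w)$. Call the limit $(\mathcal R_*,s_*,\ell_*,V_*)$. It is locally $\alpha$-Hölder and equals $(1,1,1,1)$ at $w=0$.

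Let $\Delta(n,p)=\mathbb E\log\det X'X$. Let $\mathrm{RSS}_n=n\widehat s$, and let $Q(n,p)=\mathbb E\operatorname{tr}(X'X)^{-1}$. Stationarity, the Schur complement formula and the least squares updating formula give

$$\begin{aligned}
\Delta(n,p+1)-\Delta(n,p)&=\mathbb E\log(n\widehat s),&\qquad \Delta(n+1,p)-\Delta(n,p)&=\mathbb E\log\widehat\ell,\\
\mathrm{RSS}_{n+1}-\mathrm{RSS}_n&=e^2/\widehat\ell,&\qquad Q(n,p+1)-Q(n,p)&=\mathbb E\{\|a\|^2/(n\widehat s)\}.
\end{aligned}$$

Lemma 2 makes $\log x$ and $x^{-1}$ uniformly integrable in Lemma 5. With $c=w/\tau>0$, it follows that

$$n^{-1}\{\Delta(\lfloor\tau n\rfloor,\lfloor wn\rfloor)-\lfloor wn\rfloor\log n\}\to w\log\tau-\tau g(c),\qquad Q\to c\int x^{-1}d\mu_c .$$

Sum the first two identities over intervals and pass to the limit. The function $w\log\tau-\tau g(w/\tau)$ then has the continuous partial derivatives $\log(\tau s_*)$ in $w$ and $\log\ell_*$ in $\tau$. Hence $g\in C^1$, $s_*=s(c)$ and $\ell_*=\ell(c)$.

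The third identity gives $\partial_\tau\{\tau s(w/\tau)\}=\mathcal R_*/\ell_*$. Hence $g\in C^2$ and $\mathcal R_*=s\ell(1+cg'')=\mathcal R(c)$. The fourth gives

$$V_*=V(c):=s(c)\,\frac d{dc}\Big(c\int x^{-1}d\mu_c\Big). \tag{A.12}$$

The limit is unique, so the full sequence converges. This proves (ii) and (iii), and shows that $e\Rightarrow N(0,\mathcal R(c))$. Since $y_{n+1}$ is independent of $\widehat y_{n+1}$, dividing characteristic functions proves (i).

### A.5.2 Non-Gaussian white noise

Let $y^\tau=\sqrt\tau\,\epsilon+\sqrt{1-\tau}\,y^0$ for $\tau\in[0,1]$, where $y^0$ is an independent real model. All bounds below are uniform in $\tau$. Rosenthal's inequality gives $\|\Xi\|\prec1$. Write $\partial_t=\partial/\partial y_t$.

*Step 1: the smallest eigenvalue.* Let $\Psi=\operatorname{tr}M_1^{-k}$, where $M_1=M+N^{-1/3}$. Changing $y_t$ by $N^{1/3}h$ replaces $M_1$ by

$$M_1^{1/2}(1+hA_1+h^2A_2)M_1^{1/2},\qquad\|A_1\|\le2,\quad\|A_2\|\le1.$$

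For real $h$, this changes $\Psi$ by a factor of at most $(1+|h|)^{2k}$ in either direction. For complex $|h|\le1/4$, Hölder's inequality for traces bounds the new value by $C_k\Psi$. Cauchy's estimate then gives $|\partial_t^3\Psi|\le C_k\Psi/N$.

Replace the coordinates of $y^0$ by those of $y^\tau$ one at a time. The first two moments match, so each replacement multiplies $\mathbb E\Psi$ by at most $1+C_k/N$. By Lemma 2, $\mathbb E\Psi(y^\tau)\le C_kN$. Thus, for every $\varepsilon>0$,

$$\mathbb P(\lambda_{\min}(M)\le N^{-\varepsilon})\ \text{ decays faster than any power of }N. \tag{A.13}$$

For the rest of this subsection, replace the zero block of $\Xi$ by $N^{-3}$. Identities (A.1)–(A.4) persist. Now $\|G\|\le CN^3$ always, so $\|G\|\prec1$. The replacement changes $F_x$ and $K_{x'x}$ by $O(N^{-2})$ with probability tending to one. For Gaussian data it changes them by $O_\prec(N^{-3})$.

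*Step 2: a comparison principle.* Let $\zeta=\max_t(|\epsilon_t|+|y_t^0|)\prec1$. A star on an expression indexed by $t$ denotes its supremum as the $t$-th coordinate ranges over $[-\zeta,\zeta]$. Such a change moves $\Xi$ by $O_\prec(N^{-1/2})$, so $\|G\|^*\prec1$.

Differentiate $\mathbb E\Psi(y^\tau)$ in $\tau$, and Taylor-expand each $\partial_t\Psi$ in its $t$-th coordinate. The constant and linear terms cancel, leaving

$$|\mathbb E\Psi(y^\tau)-\mathbb E\Psi(y^0)|\le C\sup_{\tau'}\mathbb E\Big\{\zeta^3\sum_t|\partial_t^3\Psi(y^{\tau'})|^*\Big\}. \tag{A.14}$$

Consider at most $N^3$ smooth functions $Z_i$ of polynomial growth, and put $\bar Z=1+\max|Z_i|$. Suppose that

$$|\partial_t^jZ_i|^*\prec N^{(1-j)/2}\quad(j=1,2,3),\qquad\|\nabla Z_i\|/\bar Z\prec1. \tag{A.15}$$

We claim that if $\bar Z\prec1$ at $\tau=0$, then $\bar Z\prec1$ for all $\tau$.

To see this, take $\Psi=\sum_i(1+|Z_i|^2)^{q/2}$ with $q\ge4$. By (A.15), each of the sums $\sum_t(|\partial_tZ_i|^*)^3$, $\sum_t|\partial_tZ_i|^*|\partial_t^2Z_i|^*$ and $\sum_t|\partial_t^3Z_i|^*$ is at most $O_\prec(1)$ times $\bar Z^2$, $\bar Z$ and $1$, respectively. The chain rule and Hölder's inequality give

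$$\sum_t|\partial_t^3\Psi|^*\le O_\prec(1)\,\bar Z^2\sum_i(1+|Z_i|)^{q-3}\le O_\prec(1)\,N^{9/q}\,\Psi^{1-1/q}.$$

So $\mathcal M=\sup_\tau\mathbb E\Psi$ satisfies $\mathcal M\le N^4+N^{10/q}\mathcal M^{1-1/q}$. Therefore $\mathcal M\le C_qN^{10}$. As $q$ is arbitrary, the claim follows.

*Step 3: applications of the principle.* The components of $\hat F_x(\omega)$, over all $x$ and $\omega$, satisfy (A.15) by (A.1) and (A.4). Hence $\max_{x,\omega}|\hat F_x(\omega)|\prec1$.

The cyclic shift $S$ commutes with $\Xi$, so

$$SG-GS=(1-G\Xi)(1-P)SG-GS(1-P)(1-\Xi G).$$

The right side is a signed sum of at most four matrices $F_xF_{x'}^*$. In the Fourier basis, this gives

$$|G(\omega,\theta)|\prec(1+|\omega-\theta|)^{-1}. \tag{A.16}$$

Let $E_t=\sqrt N\partial_t\Xi$, a unitary Fourier multiplier. Put $B_{j,t}=\langle F_\nu,E_t(GE_t)^{j-1}F_o\rangle$. Then

$$\partial_t^je=(-1)^{j-1}j!\,N^{(1-j)/2}B_{j,t}.$$

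By (A.16), the Fourier transform of $GE_tF_x$ is uniformly $O_\prec(1)$. It follows from (A.4) that $\sqrt NK_{x'x}$, $\sqrt NB_{1,t}$ and $\sqrt NB_{2,t}$ have gradients $O_\prec(1)$ and satisfy (A.15).

At $\tau=0$, Lemma 4 bounds $K_{x'x}$ for $x'\ne x$. By oddness, $\mathbb EB_{2,t}=0$. By Lemma 4 and the remarks after (A.10), $\mathbb EB_{1,t}\prec N^{-1/2}$ for $t\ne n+1$. The Poincaré inequality and Step 2 now give, for every $\tau$,

$$K_{x'x}\ (x'\ne x),\qquad B_{1,t}\ (t\ne n+1),\qquad B_{2,t}\quad\text{are all }O_\prec(N^{-1/2}). \tag{A.17}$$

In the Fourier basis, $B_{3,t}$ is a sum over frequency triples and signs of $e^{2\pi it(\pm\omega_1\pm\omega_2\pm\omega_3)/N}$ times coefficients. These coefficients do not depend on $t$, and are

$$O_\prec\big(N^{-1}(1+|\omega_1-\omega_2|)^{-1}(1+|\omega_2-\omega_3|)^{-1}\big).$$

The signs, the two differences and the signed sum modulo $N$ determine at most three triples. So every Fourier coefficient of $t\mapsto B_{3,t}$ is $O_\prec(N^{-1})$. Parseval's identity gives $\sum_tB_{3,t}^2\prec1$.

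*Step 4: conclusion.* Changing the $t$-th coordinate within $[-\zeta,\zeta]$ moves $B_{j,t}$ by $O_\prec(N^{-1/2})$. The forecast $\widehat y_{n+1}=y_{n+1}-e$ does not depend on $y_{n+1}$. Hence, for $\Psi=\exp(i\lambda\widehat y_{n+1})$ with $\lambda$ fixed, Step 3 gives

$$\sum_t|\partial_t^3\Psi|^*\prec N^{-1/2}.$$

The same bound holds for $\Psi=\exp(i\lambda K_{xx})$, since $|\partial_t^jK_{xx}|^*\prec N^{-j/2}$. By (A.14), statements (i) and (iii) carry over from Gaussian white noise.

### A.5.3 Serial dependence

Let $m=\lfloor n^{1/3}\rfloor$, and let $\psi^m,\phi^m$ be the filters truncated at lag $m$. The discarded tails have $\ell^1$ norm $O(m^{-2})$. Subscripts $y$ and $\epsilon$ indicate the series used.

Only finite Toeplitz blocks with $O(N)$ rows and columns enter below. For any filter $h$, such a block formed from $N^{-1/2}h*\epsilon$ has norm $O_\prec(\|h\|_1)$, by Minkowski's inequality. In particular, the smallest singular value of $H_y$ is at least $\kappa$ times that of $H_\epsilon$ with $p+m$ lags, minus $O_\prec(m^{-2})$. So (A.13) gives $\|G_y\|\le N^\varepsilon$ with probability tending to one. For Gaussian innovations, Lemma 2 in the colored model gives $\|G_y\|\prec1$.

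*The case $p\ge n^{2/5}$.* Let $(a,r)$ and $(b,u)$ be the solutions for $\epsilon$ with $p-m$ lags. In the non-Gaussian case use the regularized solutions, which adds $O_\prec(N^{-3})$ to the errors below. For the series $y$ with $p$ lags, take the trial vectors

$$\Phi_o=(\phi^m*a,r),\qquad\Phi_\nu=(\phi^m*b,u).$$

They meet the support conditions of (A.3). We have $\phi^m*y=\epsilon+h*\epsilon$ with $\|h\|_1=O(m^{-2})$. Hence, for $x,x'\in\{o,\nu\}$,

$$\langle\Phi_{x'},\Xi_y\Phi_x\rangle=K^\epsilon_{x'x}+O_\prec(m^{-2}),$$

and the row component of $P\Xi_y\Phi_x$ has norm $O_\prec(m^{-2})$.

At lag $j\in[1,p]$, the other component of $P\Xi_y\Phi_o$ is $\sum_k\psi_kw_{j+k}$, where $w_i=N^{-1/2}\sum_t\epsilon_{t-i}r_t$. The terms with $k>m$ contribute $O_\prec(m^{-2})$ in norm. The $w_i$ vanish for $1\le i\le p-m$. For $p-m<i\le p+m$, they are $O_\prec(N^{-1/2})$ by Lemma 4 or (A.17). The same argument applies to $u$.

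Therefore $\|P\Xi_y\Phi_x\|\prec(m/N)^{1/2}$, and (A.3) yields

$$\sqrt N\,|K^y_{x'x}-K^\epsilon_{x'x}|\le(1+\|G_y\|)\,O_\prec(N^{-1/6}).$$

This transfers (i) and (iii). For Gaussian innovations the bound holds in $L^2$, so it also transfers (ii).

*The case $p<n^{2/5}$.* Let $w_t$ now be the residual from the population projection of $y_t$ on $X_t$. Then $e=w_{n+1}-X_{n+1}'(X'X)^{-1}X'w$ whenever $X$ has full rank.

Each coordinate of $X'w$ is a centered quadratic form in $\epsilon$, whose matrix has Frobenius norm $O(\sqrt n)$. Its $L^q$ norm is therefore $O(\sqrt n)$ (Whittle, 1960). Thus

$$|e-w_{n+1}|\le\|G_y\|\,O_\prec(p/\sqrt n).$$

Since $p\to\infty$, we have $w_{n+1}-\epsilon_{n+1}\to0$ in $L^2$. This proves (i) and (ii) with $\mathcal R(0)=1$. □

## A.6 Proof of Theorem 2

Continuity was proved in A.5.1. We work with Gaussian white noise.

**Part (i).** Expand $\log x$ and $x^{-1}$ around $x=1$. After $k$ terms, the remainders are at most $C_k|x-1|^k(1+x^{-1})$. Lemma 2 gives $\int x^{-2}d\mu_c\le C/c$ for $c\le1/2$. By Cauchy–Schwarz and Lemma 5, the integrated remainders are $O(c^{(k-1)/2})$.

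Both integrals therefore have asymptotic power series to every order. Lemma 5 gives

$$g(c)=\tfrac12c^2+\tfrac1{12}c^4+O(c^5),\qquad c\int x^{-1}d\mu_c=c+c^2+\tfrac23c^3+\tfrac12c^4+O(c^5). \tag{A.18}$$

These series may be differentiated as needed. Indeed, $\mathcal R,s,\ell,V$ are $\alpha$-Hölder on $[0,1/2]$. Hence $g''=\{\mathcal R/(s\ell)-1\}/c$ has Hölder constant $O(c^{-2})$ on $[c/2,2c]$.

Subtract from $g$ enough of its series to leave a remainder $O(c^{3k})$. A second difference with step $c^k$ bounds the second derivative of this remainder by $O(c^k+c^{\alpha k-2})$, and $k$ is arbitrary. First differences treat $g'$ and the derivative in (A.12) in the same way. Consequently,

$$g'=c+\tfrac13c^3+O(c^4),\qquad1+cg''=1+c+c^3+O(c^4). \tag{A.19}$$

The exponent in (3.1) is $c^2/2-c^3/3+O(c^4)$, and (i) follows.

The residual sum of squares decreases with $p$. So $s$ is nonincreasing and $g$ is convex. By (A.19), $s(c)<1$ throughout $(0,1)$.

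**Part (ii).** By Theorem 1, $\mathcal R\ge1$. Suppose that $\mathcal R(c)=1$ for some $c\in(0,1)$. Then $f=\widehat y_{n+1}$ satisfies $\mathbb Ef^2\to0$.

We first show that its gradient vanishes too. The map $dy\mapsto W^{1/2}d\Xi\,F_x$ is block diagonal over the frequency pairs $\pm\omega$. The sum of the fourth powers of its singular values is at most $CN^{-1}\operatorname{av}(W^2|\hat F_x|^4)$. By (A.11), Lemmas 2 and 4, and Hölder's inequality for Schatten norms, $\mathbb E\|\nabla^2f\|_F^2\le C$. The Hermite expansion and Cauchy–Schwarz give

$$(\mathbb E\|\nabla f\|^2)^2\le\mathbb Ef^2\,\big(\mathbb E\|\nabla f\|^2+\mathbb E\|\nabla^2f\|_F^2\big)\to0 .$$

Pass to the complex model using Lemma 4 and (A.10). Averaging over phase rotations removes the second term of (A.10). By stationarity in frequency,

$$\mathbb E\operatorname{av}|AU-1|^2\to0 .$$

Let $\vartheta$ be an independent uniform angle. Define the entire functions $\mathcal A_N(z)=A(e^{i\vartheta+z/N})$ and $\mathcal U_N(z)=U(e^{i\vartheta+z/N})$. Parseval's identity gives

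$$\mathbb E|\mathcal A_N(z)|^2+\mathbb E|\mathcal U_N(z)|^2\le Ce^{2(\operatorname{Re}z)_+},$$

and also $\mathbb E|\mathcal A_N(z)\mathcal U_N(z)-1|^2\to0$ for each $z$.

By Montel's theorem, the pair is tight for locally uniform convergence. Any limit $(\mathcal A,\mathcal U)$ obeys the same moment bound, so both functions almost surely have exponential type. Also $\mathcal A\mathcal U\equiv1$. Hadamard's factorization theorem forces $\mathcal A(z)=e^{\alpha_0+\alpha_1z}$. Both $\mathcal A$ and $1/\mathcal A$ are bounded in $L^2$ on the closed left half-plane, so $\alpha_1=0$ almost surely.

Thus $\mathcal A_N(i)-\mathcal A_N(0)\to0$ in probability. Both terms have fourth moment $[a]_4^4\le C$, so the convergence holds in $L^2$. That is,

$$\sum_j|e^{ij/N}-1|^2\,\mathbb E|a_j|^2\to0 .$$

Lemma 3(ii) gives $\mathbb E|a_j|^2\le C/N$ for $j\ge1$. Splitting at $j=\varepsilon N$ shows that $\sum_{j\ge1}\mathbb E|a_j|^2\to0$. By Lemma 4, the same holds in the real model.

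Interpolation then gives $[\widehat\beta]_3\to0$, so $\mathbb E\|D\widehat\beta\|^2\to0$ by Hölder's inequality. The fitted values are negligible, and $s(c)=1$. This contradicts the last line of Part (i).

**Part (iii).** We first show that $g'(1-)=\infty$. Let $\bar X=(Y,X)$ and $\lambda>0$. By Lemma 5, the expectation of

$$\big[(\bar X'\bar X/n+\lambda)^{-1}\big]_{11}=\Big\{\min_{v_1=1}\big(\|\bar Xv\|^2/n+\lambda\|v\|^2\big)\Big\}^{-1}$$

has a limit $h_\lambda(c)$ along every sequence with $p/n\to c$. A diagonal argument shows that $h_\lambda$ is continuous, including at $c=1$.

For $c<1$, the minimum is at least $\widehat s$, so $h_\lambda(c)\le1/s(c)$. For $c>1$, the interpolating coefficients bound the minimum by $\lambda\{1+Y'(XX')^{-1}Y\}$. The expression in braces is $\widehat\ell$ for the transposed problem (2.2). Thus $h_\lambda(c)\ge1/\{\lambda\ell(1/c)\}$.

Letting $c\to1$ from both sides gives $s(1-)\le\lambda\ell(1-)$ for every $\lambda>0$. If $g'$ were bounded, then $s(1-)>0$ and $\ell(1-)<\infty$, which is impossible.

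Next we show that $g(1-)<\infty$. In the complex model, let $H_0$ be the top $p\times p$ block of $H$. Its determinant is affine in each $\xi_\omega$, and equals one when all $\xi_\omega=1$. For a standard complex normal $\xi$ and any $z_0,z_1$, Jensen's formula gives

$$\mathbb E\log|z_0+z_1\xi|\ge\log|z_0+z_1|-C.$$

Applying this to one frequency at a time yields $\mathbb E\log\det M\ge2\mathbb E\log|\det H_0|\ge-CN$, with $C$ absolute. Hence $g\le C$ on $(0,1)$.

By convexity, $g(c)+(1-c)g'(c)\le g(1-)$. Formula (3.1) now gives $\mathcal R(c)\ge e^{-g(1-)}cg''(c)$. This is not integrable near $1$, because $g'(1-)=\infty$. Symmetry gives the other side. □

## A.7 Proof of Theorem 3

For white noise, the MSE on an independent copy is $\sigma^2\mathbb E\|a\|^2$. It converges to $\sigma^2V(c)$ by A.5.1. Equations (A.12), (A.18) and (A.19) give

$$V(c)=e^{-c-c^3/3}(1+2c+2c^2+2c^3)+O(c^4)=1+c+\tfrac12c^2+\tfrac12c^3+O(c^4).$$

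Comparison with Theorem 2(i) proves (i).

By Theorem 1, the statistic in (ii) is asymptotically normal with variance $(1-c)\mathcal R/(s\ell)=(1-c)(1+cg'')$. Its expansion follows from (A.19). □
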